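# Summing and Sampling Bayesian Networks by Splitting Downsets

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial-order-MCMC method for learning Bayesian networks rests on a theorem of Niinimäki, Parviainen, and Koivisto (2016). It says that a modular function can be summed over all linear extensions of a partial order, and all directed acyclic graphs (DAGs) they contain, in $O(n^2(C+|\mathcal D|))$ time. Here $n$, $C$, and $|\mathcal D|$ count the nodes, potential parent sets, and downsets. We give a short, self-contained proof of this theorem and of its two companions, on sampling DAGs and on computing all arc probabilities. One recursion, which splits the parent sets and the downsets on the same maximal node, replaces the transforms over the downset lattice and the reductions to them. The space bounds are unchanged, and the term $n^2C$ in the time bounds becomes $nC$.

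**Keywords:** Bayesian network, divide and conquer, downset, linear extension, zeta transform

## 1. Introduction

Bayesian structure learning calls for averages over a very large number of DAGs. Friedman and Koller (2003) approximated such averages by sampling linear orders on the nodes and summing exactly over the DAGs within each order. Niinimäki et al. (2011, 2016) sampled partial orders instead, so that each sample covers many linear orders. The main results of the latter article (Theorems 15–17) show that the work per sample is small when the partial order has few downsets.

The difficult step is to compute, for every downset $Y$, the total weight of the potential parent sets contained in $Y$. Dynamic programming in the manner of Koivisto and Sood (2004) and Koivisto (2006) then does the rest. When every set is a downset, the step is the classical algorithm of Yates (1937). For a general partial order, Niinimäki et al. (2016), building on Parviainen and Koivisto (2010), proceed in three stages. They construct the downset lattice by an algorithm of Habib et al. (2001). They partition all node subsets into "tails," one per downset, and total the weights in each tail. Then they run a zeta transform over the lattice. Sampling further uses the Alias method, and the arc probabilities use a second reduction and a transform for the reversed order.

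The lattice transform has received shorter and more general treatments. Björklund et al. (2015) handled arbitrary lattices. Kaski et al. (2016) added along the edges of a labeled lattice and deduced correctness from the uniqueness of rising chains; Ayala (2026) gives this argument for downsets. Substituting it for the third stage yields the simplest earlier proof that we know. That proof still needs the lattice in advance, an ordering of its edges, and a reduction from parent sets to downsets. This suggests two questions:

1. *A single stage.* Can one sum over arbitrary parent sets directly, without first moving their weights onto a lattice?

2. *A single construction.* Can the same computation serve for summation, sampling, and arc probabilities?

We answer the first question with the identity

$$\sum_{X\subseteq Y} w(X)\;=\;\sum_{X\subseteq Y\setminus\{z\}} w(X)\;+\sum_{z\in X\subseteq Y} w(X). \tag{1}$$

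If $z$ is a maximal node and $Y$ is a downset, then $Y\setminus\{z\}$ is a downset, so the first sum on the right is one that we need anyway. The problem thus falls into two independent subproblems, one for the sets that avoid $z$ and one for those that contain $z$. No parent set and no downset belongs to both, and this gives the time bound. The recursion also finds the downsets, one at each leaf.

For the second question, we record the additions of the recursion as a graph. Evaluating the graph gives the sums, a random walk backward gives a parent set, and evaluating it with the edges reversed gives the arc probabilities.

The individual ideas are old. Identity (1) is the recursive form of Yates's algorithm, and Fischer et al. (2025) likewise use recursion to simplify polynomial evaluation on trimmed grids. Splitting downsets on an element is a standard way to list or count them (Steiner, 1986; a Campo and Erné, 2018, Corollary 3.2). Addition circuits are well studied (see, e.g., Find et al., 2013), and edge reversal and stochastic backtracking are folklore. The outer dynamic program in Section 3 is that of Niinimäki et al. (2016). Our contribution is to carry out the two splittings together, so that one induction does the work of the three stages.

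Section 2 fixes the notation and proves two lemmas. Section 3 states the three theorems and derives them from the lemmas, and Section 4 concludes. No proof depends on a cited result.

## 2. Downsets and Paths

This section contains the two tools we need: a standard fact about weighted paths, and the recursion.

### 2.1 Notation and Cost Model

Let $N$ be a set of $n\ge 1$ nodes. We abbreviate $(u,v)$, $Y\cup\{v\}$, and $Y\setminus\{v\}$ to $uv$, $Y+v$, and $Y-v$. For a relation $R$ on $N$, put $R_v=\{u\ne v: uv\in R\}$. A *linear extension* of $R$ is a linear order $L\supseteq R$, and $\ell(R)$ is the number of them. A DAG is identified with its arc set $A$, so $A_v$ is the parent set of $v$.

Fix a partial order $P$ on $N$. A set $Y\subseteq N$ is a *downset* if $P_v\subseteq Y$ for all $v\in Y$, and $\mathcal D$ is the family of downsets. Directly from the definition, each $P_v+v$ is a downset, unions of downsets are downsets, and deleting a maximal element of a downset leaves a downset. A linear order extends $P$ exactly when all its initial segments are downsets. In particular, $|\mathcal D|>n$.

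We store $P$ as a matrix and node sets as arrays of $n$ bits. A pointer operation, an arithmetic operation or comparison, and a uniform draw from $[0,1]$ each have unit cost. Downsets are kept in a binary trie, where an insertion or a lookup takes $O(n)$ time.

### 2.2 Weighted Paths

Consider an acyclic directed graph with real weights $a(x)$ on the vertices and $w(xy)$ on the edges. The *weight of a path* is the weight of its first vertex times the product of its edge weights. A single vertex counts as a path. The *value* $f(y)$ of a vertex $y$ is the total weight of the paths ending at $y$. Unless we specify otherwise, vertices have weight $0$ and edges have weight $1$.

**Lemma 1 (paths)** *All the values can be computed in time and space linear in the size of the graph. Suppose further that the weights are nonnegative and $f(y)>0$. Then, given the values, a path ending at $y$ can be drawn with probability proportional to its weight, at a cost of $O(1+d)$ for each vertex of indegree $d$ on the path.*

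**Proof** Grouping the paths by their last edge gives

$$f(y)=a(y)+\sum_{\text{edges } xy} f(x)\,w(xy),$$

which we evaluate in topological order. To draw a path, stop at $y$ with probability $a(y)/f(y)$, or step back to $x$ with probability $f(x)w(xy)/f(y)$ and repeat from there. The probabilities along a path telescope to its weight divided by $f(y)$. ■

### 2.3 Splitting on a Maximal Node

Let $X_1,\dots,X_m$ be arbitrary subsets of $N$, with repetitions allowed.

**Lemma 2 (splitting)** *There is an acyclic graph $\Gamma$, with an input vertex $x_j$ for each $j$ and an output vertex $o(Y)$ for each $Y\in\mathcal D$, such that the number of paths from $x_j$ to $o(Y)$ is $1$ if $X_j\subseteq Y$ and $0$ otherwise. It has $O(m+n|\mathcal D|)$ vertices, indegrees at most $2$, and paths of length $O(n+\log(m+1))$. The graph and a trie of $\mathcal D$ can be built in $O(nm+n^2|\mathcal D|)$ time and $O(n(m+|\mathcal D|))$ space.*

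**Proof** Start with the isolated vertices $x_1,\dots,x_m$ and call Split$(\emptyset,N,\{1,\dots,m\})$.

**Algorithm** Split$(S,U,J)$
Input: downsets $S\subseteq U$, and a list $J$ of indices with $X_j\subseteq U$ for all $j\in J$.

1. If $S=U$, insert $U$ into the trie. Join the $x_j$, $j\in J$, by a balanced binary tree directed toward its root, and let $o(U)$ be the root (a new isolated vertex if $J$ is empty). Return.
2. Choose a maximal element $z$ of $U\setminus S$, and call
   - Split$\big(S,\;U-z,\;\{j\in J: z\notin X_j\}\big)$,
   - Split$\big(S\cup(P_z+z),\;U,\;\{j\in J: z\in X_j\}\big)$.
3. For each downset $Y$ inserted during the second call, create a vertex with edges from $o(Y-z)$ and $o(Y)$, and make it the new $o(Y)$.

Write $[S,U]=\{Y\in\mathcal D: S\subseteq Y\subseteq U\}$. We show by induction on $|U\setminus S|$ that a call inserts exactly the members $Y$ of $[S,U]$, each once, and that on return $o(Y)$ is reached by one path from each $x_j$ with $j\in J$ and $X_j\subseteq Y$, and from no other input.

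The case $S=U$ is immediate. Otherwise, no element of $S$ lies above $z$, since $S$ is a downset avoiding $z$. Thus $z$ is maximal in $U$, and $Y-z$ is a downset for every downset $Y\subseteq U$. Both recursive calls therefore have valid inputs. Their intervals consist of the members of $[S,U]$ that avoid $z$ and those that contain $z$, respectively.

If $z\notin Y$, then all subsets of $Y$ avoid $z$, and the first call has already made $o(Y)$ correct. If $z\in Y$, then $Y-z$ belongs to the first interval. The vertex $o(Y-z)$ accounts for the sets $X_j\subseteq Y$ that avoid $z$, and the old $o(Y)$ for those that contain $z$. Step 3 joins the two, as in (1). This completes the induction.

For the bounds, note that the recursion has depth at most $n$ and $|\mathcal D|$ leaves, hence fewer than $2|\mathcal D|$ calls. At each depth, an index or a downset belongs to at most one call. A call uses:

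- $O(n^2)$ time and $O(n)$ space to find $z$ and form the new intervals, or to insert $U$;
- $O(1)$ time and space per index;
- $O(n)$ time and at most one new vertex per downset in step 3, reading the downsets from a list kept in order of insertion.

Summing gives the time and space bounds. The trees of step 1 have $O(m+|\mathcal D|)$ vertices in all, and step 3 adds at most $n|\mathcal D|$. A path has $O(\log(m+1))$ tree edges, after which each edge enters a vertex made at a smaller recursion depth. ■

**Remark 3** Unwinding the recursion shows that $x_j$ is attached at the least downset containing $X_j$, and that step 3 makes one addition per covering pair of downsets. So the additions are essentially those of the earlier algorithms. The proof needs neither observation.

## 3. Computations for a Given Partial Order

We now state the three theorems and obtain each by applying Lemma 1 to two graphs.

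### 3.1 Problems and Results

The input is the partial order $P$ and a *modular* function on DAGs,

$$\varphi(A)=\prod_{v\in N}\varphi_v(A_v).$$

Each real-valued factor $\varphi_v$ is listed on an arbitrary collection $\mathcal C_v$ of subsets of $N-v$ and is zero elsewhere. Put $C=\sum_v|\mathcal C_v|$. The first problem asks for

$$\varphi(P)=\sum_{L\supseteq P}\ \sum_{A\subseteq L}\varphi(A),$$

where $L$ ranges over linear orders and $A$ over DAGs.

**Theorem 4 (DAG-extensions)** *The value $\varphi(P)$ is computable in $O(nC+n^2|\mathcal D|)$ time and $O(n(C+|\mathcal D|))$ space.*

A DAG $A$ occurs $\ell(A\cup P)$ times in the double sum. The second problem is to sample DAGs according to their contributions. The samples are output one at a time.

**Theorem 5 (DAG sampling)** *Suppose that $\varphi$ is nonnegative and $\varphi(P)>0$. Then $T$ independent samples from the distribution $\varphi(A)\ell(A\cup P)/\varphi(P)$ can be generated in $O(nC+n^2(|\mathcal D|+T))$ time and $O(nC+n^2|\mathcal D|)$ space.*

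For distinct nodes $s$ and $t$, obtain $\varphi^{st}$ from $\varphi$ by resetting $\varphi_t(X)$ to zero whenever $s\notin X$. Then $\varphi^{st}(P)$ is the contribution of the DAGs that contain the arc $st$.

**Theorem 6 (arc probabilities)** *All the values $\varphi^{st}(P)$ together are computable in $O(nC+n^2|\mathcal D|)$ time and $O(n(C+|\mathcal D|))$ space.*

These are Theorems 15, 16, and 17 of Niinimäki et al. (2016), with $nC$ in place of $n^2C$ in the time bounds.

### 3.2 Proof of Theorem 4

A DAG $A\subseteq L$ amounts to a free choice of $A_v\subseteq L_v$ for each $v$. Hence

$$\varphi(P)=\sum_{L\supseteq P}\ \prod_{v\in N}\alpha_v(L_v),\qquad\text{where}\quad \alpha_v(Y)=\sum_{X\subseteq Y}\varphi_v(X). \tag{2}$$

Apply Lemma 2 once, to all $C$ listed sets, and write $x_{v,X}$ for the input of $X\in\mathcal C_v$. For a fixed $v$, give each $x_{v,X}$ the weight $\varphi_v(X)$. The value of $o(Y)$ is then $\alpha_v(Y)$. By Lemma 1, we obtain $\alpha_v$ on all of $\mathcal D$ in $O(C+n|\mathcal D|)$ time. Do this for each $v$, keeping only the $n|\mathcal D|$ results.

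Next let $H$ be the graph on $\mathcal D$ with an edge from $Y$ to $Y+v$ whenever $v\notin Y$ and $Y+v\in\mathcal D$. It has at most $n|\mathcal D|$ edges, and $n$ trie lookups per downset find them in $O(n^2|\mathcal D|)$ time. Give the edge from $Y$ to $Y+v$ the weight $\alpha_v(Y)$, and give the vertex $\emptyset$ the weight $1$. Compute the values $F(Y)$ in $H$ by Lemma 1.

The paths from $\emptyset$ to $N$ are exactly the sequences of initial segments of the linear extensions $L$ of $P$, and the edge that adds $v$ starts at $L_v$. So $F(N)=\varphi(P)$ by (2). Each step is within the stated bounds. ■

### 3.3 Proof of Theorem 5

Replacing the factors by their absolute values leaves $\varphi$ unchanged, so we may assume that they are nonnegative. Run the computation of Section 3.2, but keep all $n$ evaluations of $\Gamma$. This takes $O(nC+n^2|\mathcal D|)$ space. Generate each sample by Lemma 1, with fresh randomness:

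1. Draw a path of $H$ ending at $N$. This gives a linear extension $L$ of $P$ with probability $\prod_v\alpha_v(L_v)/\varphi(P)$. In particular, every $\alpha_v(L_v)$ is positive.
2. For each $v$, draw a path of $\Gamma$ ending at $o(L_v)$, using the weights for $v$. It starts at $x_{v,X}$, where $X\subseteq L_v$, with probability $\varphi_v(X)/\alpha_v(L_v)$. Set $A_v=X$.

Each pair $(L,A)$ with $L\supseteq A\cup P$ is produced with probability $\varphi(A)/\varphi(P)$. Summing over $L$ gives the required distribution of $A$.

Step 1 visits $n+1$ vertices of indegree at most $n$. Step 2 follows $n$ paths through vertices of indegree at most $2$, and each path has length $O(n)$ because $C\le n2^n$. A sample thus costs $O(n^2)$ time. ■

### 3.4 Proof of Theorem 6

Run the computation of Section 3.2. Let $B(Y)$ be the sum, over the paths of $H$ from $Y$ to $N$, of the products of the edge weights. Lemma 1 computes $B$ when we reverse $H$ and move the unit vertex weight to $N$. Put $c_t(Y)=F(Y)B(Y+t)$ if $H$ has an edge from $Y$ to $Y+t$, and $c_t(Y)=0$ otherwise.

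Passing from $\varphi$ to $\varphi^{st}$ changes only the weights of the edges that add $t$. Every path from $\emptyset$ to $N$ has exactly one such edge. Grouping the paths by that edge and exchanging the sums gives

$$\varphi^{st}(P)=\sum_{Y\in\mathcal D}c_t(Y)\sum_{s\in X\subseteq Y}\varphi_t(X)=\sum_{s\in X\in\mathcal C_t}\varphi_t(X)\sum_{X\subseteq Y\in\mathcal D}c_t(Y). \tag{3}$$

Fix $t$, reverse the edges of $\Gamma$, and give each $o(Y)$ the weight $c_t(Y)$. By Lemma 2, the value of $x_{t,X}$ is the last sum in (3). Lemma 1 finds these sums for all $X\in\mathcal C_t$ in $O(C+n|\mathcal D|)$ time, and evaluating (3) for every $s$ takes $O(n+n|\mathcal C_t|)$ more. Repeating this for each $t$ in the same working space gives the stated bounds; the output occupies $O(n^2)=O(n|\mathcal D|)$ space. ■

## 4. Conclusions and Future Work

We have proved the three theorems behind partial-order-MCMC for arbitrary partial orders and arbitrary collections of parent sets. The argument simplifies the earlier ones in two respects:

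1. *A single stage.* One induction lists the downsets and sums the parent sets below each of them. It needs no lattice construction theorem, no partition into tails or computation of closures, and no edge ordering or argument about rising chains.

2. *A single construction.* The graph of Lemma 2 serves all three problems through Lemma 1. Sampling needs no Alias tables, and the arc probabilities need no second transform.

The term $n^2|\mathcal D|$ remains in the time bounds. The algorithm computes $\alpha_v(Y)$ for all $v$ and $Y$, although it uses the value only when $Y+v$ is a larger downset. It would be interesting to know whether an equally short argument can exploit this for partial orders of small width.
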